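# The Price of Locality: Limits of Certifying Policy Improvement Without Enumerating the Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate that a new policy beats a logged one must hold in every environment, including those that lead the policies into histories nobody has examined. Wang (2026) showed that a certifier holding the whole outcome tree needs $\log(1/\delta)/K^\star$ episodes. For larger trees that paper gives a cushion certifier with exponent $K_{\rm loc}\le K^\star$, and proposes to narrow the gap by learning its supersolution. We determine how far the gap can be narrowed. When the observation alphabet is large, no sound certifier that queries the policies beats $K_{\rm loc}$, on any instance. For smaller alphabets, plain lookahead matches the exponent of every such certifier within a factor $1+\epsilon$, with polynomially more queries. The ratio $K^\star/K_{\rm loc}$ is at most $1+1/m$, where $m$ is the superhedging price, and this is sharp for every $m\in(0,1)$. Under a structural assumption the loss is far larger. With $d$ irrelevant actions, an instance with advantage $1/2$ and exponent $\log2$ takes $\Theta(2^d\log^2(1/\delta)/Q^2)$ episodes when the target may be run $Q$ times. Under standard complexity assumptions, gaps remain in both settings when the certifier reads the policies' source code.

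**Keywords:** off-policy evaluation, sequential testing, testing by betting, instance optimality, query complexity

## 1 Introduction

A team has fine-tuned a deployed assistant $\mu$ into a new policy $\pi$, and wants logged conversations to certify that $\pi$ is better, with error probability at most $\delta$. The team can run either policy on any conversation it chooses. It cannot run them on all conversations.

That restriction matters. Wang (2026) identified the optimal number of episodes as $\log(1/\delta)/K^\star$, to first order. The optimal certificate is a bet whose payoff is nonnegative on every possible episode, so checking it requires both policies on the whole outcome tree. For large trees, Wang replaces the exact cost of hedging the bet by an upper bound, called a supersolution. A closed-form supersolution, built from per-step bounds on $\pi/\mu$, gives the *cushion certifier*, whose best exponent is $K_{\rm loc}$.

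The closed form is crude, since it ignores what the policies do later in the episode. Wang's conclusion suggests learning a better supersolution from data. One could also search for dangerous histories, simulate the policies, or give up betting altogether. So we ask: *on a given instance, what exponent can a sound certifier reach if it cannot examine the whole tree?*

Our approach lets the null hypothesis change the policies where the certifier has not looked. A short word of observations serves as a trigger, after which the policies become as different as the ratio bounds allow. The environment can utter this word from any node, so a single hidden word supplies a worst-case continuation everywhere in the tree. By duality, these continuations impose the node constraints of the cushion certifier, delayed by the length of the word.

Informally, the result is that on every instance the only way to beat $K_{\rm loc}$ is the obvious one: enumerate the tree some steps ahead, to a depth logarithmic in the available work.

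**Contributions.** Rewards are terminal and lie in $[0,1]$.

1. We prove an instance-wise lower bound for all certifiers that query the policies (Theorem 4.1). It covers certifiers designed for the true instance. For large observation alphabets its exponent is exactly $K_{\rm loc}$.
2. For other alphabets, a cushion certifier with lookahead matches this exponent within a factor $1+\epsilon$ (Theorem 5.1 and Corollary 5.3).
3. We find the exact worst-case price of locality, $1+1/m$ (Theorem 6.1). It approaches $2$ as $m\to1$ and can be exponential in the horizon. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, source code does not remove it (Theorem 6.2).
4. We show that Wang's two extensions, structural assumptions and scalability, cannot in general be combined. At advantage $1/2$, locality costs at most a factor $3$ without assumptions. With irrelevant actions it can cost an exponential factor, and we determine the trade-off between episodes and policy runs up to constants (Theorem 7.1).

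Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 give the lower and upper bounds, Section 6 their consequences, and Section 7 the result on assumptions. The appendices contain the full proofs.

## 2 Related work

The closest work is Wang (2026), from which we take logged trees, bets, the cushion game and the ratio supersolution. That paper proves $K_{\rm loc}\le K^\star$ and observes ratios $K_{\rm loc}/K^\star$ down to $0.69$ on random trees. It does not bound this ratio, and its lower bound does not depend on the certifier's resources.

**Optimal rates of sequential tests.** We use the change-of-measure inequality of Kaufmann et al. (2016). Agrawal et al. (2025), Ram and Ramdas (2026) and Degenne and Serré (2026) study optimal rates for general composite nulls that are fully known to the tester. In our problem the null is defined by two policies, and learning what it contains has a cost. Proposition 4.2 is an instance of the duality of Larsson et al. (2025), proved with Wang's linear-programming argument.

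**Hardness of history-dependent evaluation.** The exponential bounds of Jajoo (2026) and Luo et al. (2026) are statistical: their instances have exponentially small $K^\star$. Our exponential bounds hold on instances with exponent $\log2$.

**Hidden triggers and lookahead.** Hiding behaviour behind a rare input is a familiar device. It appears in the planning lower bound of Kearns et al. (2002), the backdoors of Goldwasser et al. (2022) and the policy-auditing bounds of Shihab et al. (2026). The new point here is that the device yields a matching exponent on every instance. Our choice of lookahead checkpoints is a shifting argument in the style of Baker (1994).

**Marginalized weights and collisions.** Saito and Joachims (2022) and Xie et al. (2026) reduce importance weights by marginalizing irrelevant detail. Theorem 7.1 limits every method of this kind that treats the target as a black box. Its proof builds on collision tests and their lower bounds (Goldreich and Ron, 2000; Paninski, 2008; Huang and Meyn, 2013).

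## 3 Setting

**Logged trees.** Fix a horizon $T$, a finite observation set $O$, a finite action set $A$ with $|A|\ge2$, and a finite set of rewards in $[0,1]$ that contains $0$ and $1$. An episode, or leaf, is $(o_1,a_1,\dots,o_T,a_T,R)$. The *environment node* $g=(o_1,\dots,a_{t-1})$ and the *action node* $h=go_t$ both have depth $t$. We write $t(v)$ for the depth of a node $v$. The reward is drawn at depth $T+1$.

A policy pair $\theta=(\mu,\pi)$ has $\mu>0$ and obeys given ratio bounds
$$\pi(a\mid h)\le\rho_{t(h)}\,\mu(a\mid h),\qquad 1\le\rho_t<\infty .$$
Let $W(v)$ be the product of the ratios $\pi/\mu$ on the path to $v$, and let $X=(W-1)R$. An environment is any choice of kernels at the environment nodes. Together with $\mu$ it induces a *logged law* $q$, and $\mathbb E_qX=V(\pi)-V(\mu)$. The law is *null* if $\mathbb E_qX\le0$.

An *instance* is a pair $\theta$ with a logged law $P$ such that $\Delta=\mathbb E_PX>0$. Episodes are i.i.d. Its exponent is $K^\star=\min\{\mathrm{KL}(P\|q):q\text{ null}\}$. Throughout, $L=\log(1/\delta)$ and $\mathrm{kl}$ is the binary relative entropy.

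**Bets and floors.** A *bet* is a stake $\lambda\ge0$ together with a function $w$ on nodes. We require that $w(\mathrm{root})=1$, that $w$ is unchanged by environment moves, and that $w(h)=\sum_a\mu(a\mid h)w(ha)$. The payoff is $Y=w+\lambda X$, and the bet is *feasible* if $Y\ge0$ on every leaf.

A *floor* is a function $f$ on environment nodes. A feasible bet is *$f$-admissible* if $w(g)\ge\lambda f(g)$ for every $g$. Put
$$K(f)=\sup\{\mathbb E_P\log Y:\ (\lambda,w)\text{ is $f$-admissible}\}.$$

The *price recursion* takes maxima at environment nodes and $\mu$-averages at action nodes. Started from $-X$ at the leaves, it gives the superhedging price $m(v)$, and we write $m=m(\mathrm{root})$. A *supersolution* equals $-X$ at the leaves and satisfies the recursion with "$\ge$". Finally, let
$$c_t=\prod_{s=t}^T\rho_s^{-1}\quad(c_t=1\text{ for }t>T),\qquad \psi_t(z)=1-\min(z,c_t).$$
Each $\psi_t$ is convex, and
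$$0\le\psi_t(z)-\psi_s(z)\le c_s-c_t\qquad(t\le s).\tag{1}$$

We use four results of Wang (2026).

- **(W1)** (Lemma 3.1.) On any finite tree, the logged laws are exactly the laws that draw every action from $\mu$. Equivalently, they satisfy the linear constraints $\mathbb E_qw=1$ for all $w$ as above.
- **(W2)** (Theorem 4.3, Proposition 4.4, Theorem 7.1(iii).) $K^\star$ is the largest growth rate $\mathbb E_P\log Y$ of a feasible bet. Every feasible bet has $w(v)\ge\lambda m(v)$ at every node. Also $m=\max_q\mathbb E_q[-X]$ over logged laws.
- **(W3)** (Theorem 7.1.) Let $\bar m$ be a supersolution with $\bar m(\mathrm{root})>0$. A *gambler* chooses $\lambda\in[0,1/\bar m(\mathrm{root})]$ and, at each action node, nonnegative multipliers with $\mu$-mean one. The resulting cushion payoffs are exactly the payoffs of $\bar m$-admissible bets. Evaluating one needs $\bar m$ only along the episode and at the children of its action nodes.
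- **(W4)** (Lemma 7.3.) The values $\psi_{t(v)}(W(v))$ at non-leaf nodes define a supersolution. We call its exponent $K_{\rm loc}$.

We also have
$$m(g)\ge(1-W(g))^+=\psi_{T+1}(W(g)),\qquad m\ge\Delta>0.\tag{2}$$
For the first bound, let the environment pay a constant reward $0$ or $1$. For the second, keep the observation kernels of $P$ and pay $R=\mathbf 1\{W<1\}$. Then $\mathbb E[-X]=\mathbb E_P(1-W)^+=\mathbb E_P(W-1)^+\ge\Delta$.

**Definition 3.1 (Query certifier).** A *query certifier* knows the alphabets, $T$ and the ratio bounds. It draws episodes and adaptively queries action nodes $h$, receiving $\mu(\cdot\mid h)$ and $\pi(\cdot\mid h)$. It may randomize. It certifies after $\tau$ episodes, and its *cost* $C$ is $\tau$ plus the number of queries. It is *$\delta$-sound* if $\Pr(\tau<\infty)\le\delta$ for every policy pair and every null law of that pair.

Computation is unlimited, and the certifier may be designed with one particular instance in mind. Any sound scheme that learns a supersolution from episodes and policy evaluations is a query certifier.

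**Definition 3.2 (Delayed exponent).** For $k\ge1$, let $f_k(g)=\psi_{t(g)+k-1}(W(g))$ and $K_k=K(f_k)$.

By (1), (2) and (W2),
$$K_{\rm loc}=K_1\le K_2\le\dots\le K_{T+1}=K^\star .$$

## 4 The exponent of query certifiers

### 4.1 Lower bound

For $\eta\in(0,1)$ with $\delta<(1-\eta)^2$, put $L_\eta=\mathrm{kl}\big(1-\eta,\ \delta/(1-\eta)\big)$. Then $L_\eta\ge(1-\eta)L-2$, and $L_\eta\to L$ as $\eta\to0$.

**Theorem 4.1 (Lower bound).** *On every instance, a $\delta$-sound query certifier with $\mathbb E_PC\le\eta^2|O|^k/T$ satisfies*
$$\mathbb E_P\tau\ \ge\ \frac{L_\eta}{K_k}.$$
*In particular, if $\mathbb E_PC\le\eta^2|O|/T$, then $\mathbb E_P\tau\ge L_\eta/K_{\rm loc}$.*

*Proof sketch.* The certifier sees few of the $|O|^k$ words of $k$ observations. We hide worst-case policies behind a random word. Section 4.2 then gives a null environment that resembles $P$ up to divergence $K_k$. Appendix A has the details. ∎

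In a dialogue, one observation is a whole message, and $|O|$ exceeds any realistic cost. The case $k=1$ then applies, and no learned supersolution improves on the exponent of the closed form.

### 4.2 Duality: floors are leaks

Given a floor $f$, attach an extra leaf $\bot_g$ to every environment node $g$, and set $X(\bot_g)=-f(g)$. A *leaky law* is a logged law on this larger tree. It is null if $\mathbb E_qX\le0$.

**Proposition 4.2 (Duality).** *$K(f)=\min\{\mathrm{KL}(P\|q):q\text{ a null leaky law}\}$, and the supremum defining $K(f)$ is attained.*

Leaks are fictitious outcomes. The next lemma realizes them with actual policies.

Let $U\subseteq O^k$. Call a history *triggered* if $k$ consecutive observations in it form a word of $U$. The pair $\theta^U$ equals $\theta$ at untriggered nodes. At a triggered node of depth $t$ it is the *extreme pair*: $\pi$ plays a fixed action, while $\mu$ gives that action probability $1/\rho_t$ and spreads the rest evenly. If $\rho_t=1$, both policies are uniform instead. The pair $\theta^U$ obeys the ratio bounds.

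**Lemma 4.3 (Grafting).** *Let $U\neq\emptyset$, and let $q$ be a null leaky law for $\theta$ and the floor $f_k$. Then $\theta^U$ has a null logged law $q^U$ with $q^U(j)\ge q(j)$ for every untriggered episode $j$.*

## 5 Achieving the exponent

Fix integers $k,\ell\ge1$. We enumerate the tree between checkpoints and use the closed form at each checkpoint. Put $t_0=1$. For $i\ge1$, let $t_i$ minimize $c_{t+k}-c_t$ among the $\ell$ depths
$$t=1+ks,\qquad (i-1)\ell<s\le i\ell .$$
For $t_{i-1}\le t(v)<t_i$, define $\bar m_{k,\ell}(v)$ by the price recursion, started from the values $\psi_{t_i}(W(g))$ at the environment nodes of depth $t_i$. If $t_i>T+1$, start from $-X$ at the leaves.

**Theorem 5.1 (Lookahead certifier).** *The function $\bar m_{k,\ell}$ is a supersolution, and its cushion payoff takes at most $T(|O||A|)^{2k\ell}$ queries per episode. On every instance,*
$$K_k\le(1+1/\ell)\,K(\bar m_{k,\ell}).$$
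*Moreover, some gambler gives a $\delta$-sound query certifier with $\mathbb E_P\tau\le(L+\Lambda)/K(\bar m_{k,\ell})$. Here $\Lambda=\max_{\operatorname{supp}P}\log Y$ for its payoff $Y$, which does not depend on $\delta$.*

*Proof sketch.* The checkpoints are placed where a delay of $k$ steps barely changes $\psi$. An $f_k$-admissible bet therefore almost respects $\bar m_{k,\ell}$, and the following lemma repairs the deficit. See Appendix B. ∎

**Lemma 5.2 (Shrinking).** *If $\xi\ge0$ and a bet with payoff $Y$ and stake $\lambda$ is $(f-\xi)$-admissible, then $K(f)\ge\mathbb E_P\log Y/(1+\lambda\xi)$.*

*Proof.* Let $s=1/(1+\lambda\xi)$, so that $1-s=s\lambda\xi$. The bet $(s\lambda,\ 1-s+sw)$ satisfies $1-s+sw\ge s\lambda f$. Its payoff is $1-s+sY\ge0$, and $\log(1-s+sY)\ge s\log Y$ by concavity. ∎

**Corollary 5.3 (Lookahead is instance-optimal).** *Let $|O|\ge2$. Suppose a $\delta$-sound query certifier has stopping time $\tau$ and finite expected cost $\bar C$ on an instance. Let $k$ be the least positive integer with $|O|^k\ge T\bar C/\eta^2$. Then a cushion certifier has stopping time $\tau'$ with*
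$$\mathbb E_P\tau'\le\Big(1+\frac1\ell\Big)\frac{L+\Lambda}{L_\eta}\,\mathbb E_P\tau .$$
*For fixed $\ell$ and $|A|$, its number of queries per episode is polynomial in $T$ and $\bar C/\eta^2$.*

*Proof.* For $k\ge2$, combine Theorems 4.1 and 5.1, and note that $|O|^k\le(T\bar C/\eta^2)^2$ and $|A|\le|O|^{\log_2|A|}$. For $k=1$, use the supersolution (W4) in Step 3 of Appendix B. It takes $T$ queries per episode. ∎

The gambler here is tuned to the instance, as the competing certifier may be. These results therefore isolate the cost of guaranteeing soundness. The cost of learning a good gambler is separate, and we do not study it.

## 6 Consequences of the exponent

### 6.1 The exact price of locality

**Theorem 6.1 (Sharp price).**

1. *On every instance,*
$$K^\star\le\Big(1+\frac{1-c_1}{m}\Big)K_{\rm loc}\le\Big(1+\frac1m\Big)K_{\rm loc}\le\Big(1+\frac1\Delta\Big)K_{\rm loc}.$$
2. *For every $\gamma\in(0,1)$, $\epsilon>0$ and $k\ge1$, there is an instance with $m=\gamma$ and $K^\star\ge(1+1/\gamma-\epsilon)K_k$. Its $K^\star$ does not depend on $k$.*
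3. *For every $\gamma\in(0,1/2)$ and $T\ge2$, there is an instance of horizon $T$ with $m=\Delta=\gamma$, $K^\star=\log2$ and $K_T\le2\gamma$.*

*In parts 2 and 3, observations and actions are binary and every ratio bound is attained.*

The proof is in Appendix C. Part 2 and Theorem 4.1 show that the factor $1+1/m$ binds every query certifier of subexponential cost.

For an exponential gap, take part 3 with $\gamma=2^{-T}$, $T\ge4$ and $\delta\le1/8$. A certifier holding the tree stops after $\lceil\log_2(1/\delta)\rceil$ episodes. Every sound query certifier has $\mathbb E_PC>2^T/(4T)$. Otherwise Theorem 4.1, with $k=T$ and $\eta=1/2$, would give $\mathbb E_P\tau>2^T/14$, contradicting $\tau\le C$. By part 1, a gap this large requires a very small advantage.

### 6.2 Source code does not help

A *circuit certifier* receives circuits for the two policies in place of query access. It processes $t$ episodes in time polynomial in $t$ and its input size. Soundness is defined as before.

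An *explicit family* is a polynomial-time algorithm that, on input $1^k$, outputs:

- an instance with $O=\{0,1\}$ and polynomial horizon, given by rational ratio bounds, circuits for $\theta$ and a circuit that samples $P$;
- a rational $\kappa\in[K_k,1]$ with $1/\kappa\le\mathrm{poly}(k)$.

**Theorem 6.2 (Lower bound with source code).** *Fix $\delta<e^{-2}$ and any explicit family. Suppose a $\delta$-sound circuit certifier has $\mathbb E_P\tau\le(L-2)/\kappa$ for all large $k$ and all circuits that compute the $k$th pair. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof sketch.* Let the trigger words be the satisfying assignments of a formula. If there are none, the policies are unchanged and the certifier is fast. Otherwise Lemma 4.3 forces it to be slow. See Appendix C. ∎

Apply this to Theorem 6.1(3) with $T=k$ and $\gamma=k^{-c}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no power of the horizon bounds the slowdown relative to $L/K^\star$.

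## 7 Structural assumptions without enumerating the tree

Wang (2026, Lemma H.1 and Theorem H.2) prices the assumption $F$ that certain actions do not affect later outcomes. It raises the exponent to $K^\star_F$, the least divergence from $P$ to a null law that satisfies $F$. On that paper's memory task, it removes the exponential cost of memory. An agent's private reasoning steps are natural candidates for such an assumption. We show that the gain can be out of reach.

Let $N=2^d$. There are no observations. The agent takes $T=2d+1$ binary actions: a hidden sequence $x\in\{0,1\}^d$, a visible sequence $y\in\{0,1\}^d$, and a last action $a$. The reward is binary, and $F$ says that its kernel depends only on $(y,a)$.

The logger is uniform and known, so every target obeys $\rho_t=2$. The true environment pays $R=a$. For a map $G$ on $\{0,1\}^d$, the target $\pi_G$ draws $x$ uniformly, plays the $i$th bit of $G(x)$ at visible step $i$, and ends with $a=1$.

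A certifier *probes* $x$ if it queries a history that begins with $x$. It is *$\delta$-sound under $F$* if its error is at most $\delta$ for every target and every null environment satisfying $F$.

**Theorem 7.1 (Episodes against policy runs).** *Let $\delta\le1/e$ and $L'=\log(2/\delta)$.*

1. *For every permutation $G$, we have $\Delta=1/2$, $K^\star_F=\log2$ and $K^\star\le2^{-d}$.*
2. *Let $L\le Q\le\sqrt{NL/6}$. Every certifier that is $\delta$-sound under $F$ and makes at most $Q$ probes satisfies, on average over permutations $G$,*
$$\mathbb E_P\tau\ \ge\ \frac{2^dL^2}{5Q^2}.$$
3. *Let $Q$ be an integer with $513L'\le Q\le\sqrt{NL'}$. Some certifier that is $\delta$-sound under $F$ makes $Q$ probes, of at most $T$ queries each, and for every permutation $G$ always stops with*
$$\tau\ \le\ \frac{5000\cdot2^dLL'}{Q^2}.$$

*Proof sketch.* If $G$ took only $M$ values, the environment could penalize exactly those values. Ruling this out requires evidence $L$. Episodes supply evidence of order $\tau M/N$, and the absence of collisions among the probes supplies order $Q^2/M$. The worst $M$ gives the trade-off. See Appendix D. ∎

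At fixed $\delta$, episodes and probes together must therefore number $\Omega(2^{d/3})$, although the exponent is constant. Without the assumption, Theorem 6.1(1) limits the price of locality at this advantage to a factor $3$.

**Proposition 7.2 (Assumptions with source code).** *Allow $x$ and $y$ to have different lengths. Unless $\mathsf{SZK}=\mathsf{BPP}$, no circuit certifier that is $1/4$-sound under $F$ has $\mathbb E_P\tau$ polynomial in its input size on all instances with $\Delta=1/2$ and $K^\star_F\ge1/2$.*

Here $\mathsf{SZK}$ is statistical zero knowledge. It differs from $\mathsf{BPP}$ if, for example, discrete logarithms are hard.

## 8 Conclusion

The exponent $K^\star$ describes a certifier that knows both policies everywhere. For a certifier that must query them, the governing exponents are the delayed exponents $K_k$, and lookahead nearly attains them on every instance. With a large observation alphabet, Wang's closed form is already optimal. Its worst-case price is exactly $1+1/m$, but no bound of this kind survives the assumption that some actions are irrelevant.

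Further gains must come from verifiable knowledge of the policies beyond per-step ratio bounds. It would be useful to know which policy architectures make the superhedging price, or the marginal law of the visible actions, easy to compute.

## Appendix A. Proofs for Section 4 (lower bound)

**Proof overview.** Duality gives a leaky law at divergence $K_k$ from $P$. Grafting converts it into a true null for each trigger word. We then average over words and change measure.

### A.1 Proof of Proposition 4.2

Let $q_m$ be a logged law with $\mathbb E_{q_m}X=-m$. The law $(mP+\Delta q_m)/(m+\Delta)$ is null and is at least $mP/(m+\Delta)$ pointwise. Hence
$$K^\star\le\log(1+\Delta/m)<\infty.\tag{3}$$
By (W1), the null leaky laws form a polytope $\mathcal N$, which contains this law. So $\mathrm{KL}(P\|\cdot)$ has a finite minimum on $\mathcal N$, attained at some $q^\star$.

Extend each bet by $w(\bot_g)=w(g)$. Then $Y(\bot_g)=w(g)-\lambda f(g)$. A bet is therefore $f$-admissible exactly when $Y\ge0$ on all leaves of the larger tree. Such a bet has $\mathbb E_{q^\star}Y\le1$, and Jensen's inequality gives $\mathbb E_P\log Y\le\mathrm{KL}(P\|q^\star)$.

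Conversely, let $Z=P/q^\star$ on $\operatorname{supp}P$ and $Z=0$ elsewhere. The derivative of $\mathrm{KL}(P\|\cdot)$ at $q^\star$ towards $q\in\mathcal N$ is $1-\mathbb E_qZ$, and it is nonnegative. Thus $\max_{\mathcal N}\mathbb E_qZ\le1$. Linear-programming duality gives a bet with $w+\lambda X\ge Z$ on all leaves. This bet is admissible, and its growth rate is at least $\mathbb E_P\log Z=\mathrm{KL}(P\|q^\star)$. ∎

### A.2 Proof of Lemma 4.3

Write $X^U$ for the variable $X$ computed with $\theta^U$.

**Step 1: the extreme pair attains $\psi$.** Start at a triggered action node of depth $s$ with weight $z$. Let the environment pay $1$ if the final weight is below $1$, and $0$ otherwise. The final weight is $z/c_s$ with probability $c_s$, and $0$ otherwise. So the conditional mean of $X^U$ is
$$-(1-c_s)-(c_s-z)^+=-\psi_s(z).\tag{4}$$
With the same payment rule, (4) also holds at any node of depth $s=T+1$.

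**Step 2: the environment.** Fix $u\in U$. Follow the kernels of $q$ until one of three things happens.

- (a) An untriggered episode is completed.
- (b) A triggered action node $h$ is reached. Continue as in Step 1.
- (c) The kernel at an untriggered node $g$ draws $\bot_g$. Emit the observations $u_1,u_2,\dots$ instead, until the history is triggered or depth $T+1$ is reached. Then continue as in Step 1.

All actions are drawn from the logger of $\theta^U$. By (W1), the resulting law $q^U$ is a logged law of $\theta^U$. Case (a) alone gives $q^U(j)\ge q(j)$ for untriggered $j$.

**Step 3: it is null.** Up to the moment when (a), (b) or (c) occurs, the process has the same law as under $q$. We compare the conditional means of $X^U$ and $X$ at that moment. In case (a) they agree.

In case (b), the mean of $X^U$ is $-\psi_{t(h)}(W(h))$ by (4). Since $f_k(g)\le\psi_{t(g)}(W(g))$, the function in (W4) remains a supersolution on the larger tree. Backward induction then gives $\mathbb E_q[X\mid h]\ge-\psi_{t(h)}(W(h))$.

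In case (c), emission ends at a depth $s\le t(g)+k-1$ that is determined by $g$ and $u$. The weight $W_s$ at that depth has conditional mean $W(g)$. By (4), convexity and (1), the conditional mean of $X^U$ is
$$-\mathbb E\,\psi_s(W_s)\le-\psi_s(W(g))\le-f_k(g)=X(\bot_g).$$

Hence $\mathbb E_{q^U}X^U\le\mathbb E_qX\le0$. ∎

### A.3 Proof of Theorem 4.1

Take a null leaky law $q$ with $\mathrm{KL}(P\|q)=K_k$. Let $\Pr_q$ describe the certifier run on i.i.d. draws from $q$, with queries answered by $\theta$. If a leak is drawn, this run halts without certifying.

Let $\sigma$ be a stopping time with $\mathbb E_P\sigma<\infty$, and $E\subseteq\{\sigma<\infty\}$ an event determined at time $\sigma$. Wald's identity and data processing give (Kaufmann et al., 2016, Lemma 1)
$$K_k\,\mathbb E_P\sigma\ge\mathrm{kl}\big({\Pr}_P(E),{\Pr}_q(E)\big).\tag{5}$$

**Step 1: a likely event.** Let $E$ be the event that the certifier certifies with $C\le\eta|O|^k/T$. By Markov's inequality, $\Pr_P(E)\ge1-\eta$.

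**Step 2: one word.** For $u\in O^k$, let $E_u$ be the event that $E$ holds and $u$ occurs in no episode and no query. On a run in $E_u$, the pairs $\theta$ and $\theta^{\{u\}}$ give the same answers. By Lemma 4.3, each episode of that run is at least as likely under $q^{\{u\}}$ as under $q$. Soundness for $\theta^{\{u\}}$ therefore gives $\Pr_q(E_u)\le\delta$.

**Step 3: averaging.** A history contains at most $T$ words. So each run in $E$ lies in $E_u$ for at least a fraction $1-\eta$ of all $u$. Averaging Step 2 over $u$ gives $\Pr_q(E)\le\delta/(1-\eta)$. Now apply (5) with $\sigma=\tau$, and use the monotonicity of $\mathrm{kl}$. ∎

## Appendix B. Proof of Theorem 5.1 (lookahead certifier)

Write $\bar m=\bar m_{k,\ell}$. Call the depths $t_{i-1}\le t<t_i$ a *window*.

**Step 1: validity and cost.** By (W4) and backward induction, $\bar m(v)\le\psi_{t(v)}(W(v))$ at non-leaf nodes. Inside a window the recursion holds with equality. At an action node $h$ of depth $t_i-1$,
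$$\bar m(h)=\sum_a\mu(a\mid h)\,\psi_{t_i}(W(ha))\ge\sum_a\mu(a\mid h)\,\bar m(ha).$$
So $\bar m$ is a supersolution.

Each window has length at most $2k\ell$. In each window, (W3) requires the subtrees of at most $|A|$ environment nodes at its first depth. Together these contain at most $(|O||A|)^{2k\ell}$ action nodes per depth, which gives the query bound.

**Step 2: comparison.** Put $\xi=(1-c_{1+k})/\ell$. The increments $c_{t+k}-c_t$ of the $\ell$ candidates for $t_i$ telescope to at most $1-c_{1+k}$. Hence $c_{t_i+k}-c_{t_i}\le\xi$.

Take an optimal $f_k$-admissible bet. At an environment node of depth $t_i$ with $i\ge1$, (1) gives
$$w\ge\lambda\psi_{t_i+k}(W)\ge\lambda\big(\psi_{t_i}(W)-\xi\big).$$
At leaves, $w\ge-\lambda X$. Backward induction within each window then gives $w\ge\lambda(\bar m-\xi)$ everywhere.

At the root, $1\ge\lambda f_k\ge\lambda(1-c_{1+k})$, so $\lambda\xi\le1/\ell$. Lemma 5.2 yields $K(\bar m)\ge K_k/(1+1/\ell)$.

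**Step 3: the certifier.** We have $\bar m(\mathrm{root})\ge m>0$. By Proposition 4.2 and (W3), some gambler attains $K(\bar m)$ on the instance. Store this gambler.

When run on an arbitrary pair, the certifier computes that pair's $\bar m$ by queries. It gives up if the root value is $0$. Otherwise it rescales the stored multipliers to have mean one under the queried logger, and lowers the stake to $1/\bar m(\mathrm{root})$ if necessary. It certifies when the product of its payoffs reaches $1/\delta$. By (W3) and Ville's inequality, it is sound for every pair.

On the given instance nothing is rescaled. The log payoffs are i.i.d., bounded, and at most $\Lambda$. Their mean $K(\bar m)$ is positive, because $1+\lambda X$ is admissible for small $\lambda$ and $\Delta>0$. Wald's identity gives $K(\bar m)\,\mathbb E_P\tau\le L+\Lambda$. ∎

## Appendix C. Proofs for Section 6 (price of locality)

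### C.1 Proof of Theorem 6.1

**Step 1: part 1.** Take an optimal feasible bet. By (W2), (2) and (1),
$$w(g)\ge\lambda m(g)\ge\lambda\big(f_1(g)-(1-c_1)\big),\qquad\lambda\le1/m.$$
Apply Lemma 5.2 with $\xi=1-c_1$, and use $m\ge\Delta$.

**Step 2: a common tree.** Let $O=A=\{0,1\}$. After $o_1=1$, the target plays $1$ and the logger plays $1$ with probability $1-\gamma$. Below $(o_1,a_1)=(1,0)$, where $W=0$, use the extreme pair with $\rho_t=2$. At all other nodes of depth at least $2$, both policies are uniform. The first step after $o_1=0$ is specified below, and $\rho_1$ is the largest first-step ratio. Under $P$, $o_1=0$ and later observations are uniform.

The final weight depends only on $(o_1,a_1)$. So the price after $o_1$ is the total variation distance between the two policies' first actions. This is $\gamma$ after $o_1=1$, and will be at most $\gamma$ after $o_1=0$. Thus $m=\gamma$.

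Our bets have $\lambda=1/\gamma$, and $w$ is constant after the first action. Such a bet is feasible exactly when $w\ge(1-W)^+/\gamma$ at the four nodes $(o_1,a_1)$. We always take $w(1,0)=1/\gamma$ and $w(1,1)=0$, which have mean one.

**Step 3: part 2.** Let $T>k$ and $0<\zeta\le\gamma$. After $o_1=0$, the target plays $1$ and the logger plays $1$ with probability $1/(1+\gamma)$. Under $P$ the reward is $1$ if $a_1=1$, and $1-\zeta$ otherwise. Then $X$ equals $\gamma$ or $-(1-\zeta)$ respectively, and $\Delta=\zeta\gamma/(1+\gamma)$.

Take
$$w(0,1)=\Delta/\gamma,\qquad w(0,0)=1+\Delta/\gamma+(1-\zeta)/\gamma\ \ge\ 1/\gamma .$$
Then $Y=1+\Delta/\gamma$ on $\operatorname{supp}P$. It follows that $\mathbb E_Pw=1$, so this is a feasible bet. With (3), $K^\star=\log(1+\Delta/\gamma)$.

At $g=(0,1)$ the floor is $\phi=f_k(g)=1-2^{-(T-k)}$. Modify $P$ by leaking at $g$ with conditional probability $p=(1+\gamma)\Delta/(\gamma+\phi)<1$. This lowers the mean of $X$ by $p(\gamma+\phi)/(1+\gamma)=\Delta$. Proposition 4.2 gives
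$$K_k\le\frac{-\log(1-p)}{1+\gamma}=(1+o(1))\frac{\Delta}{\gamma+\phi}\qquad(\zeta\to0).$$
Hence $\liminf_{\zeta\to0}K^\star/K_k\ge1+\phi/\gamma$. Choose $T-k$ large and then $\zeta$ small, both depending only on $\gamma$ and $\epsilon$.

**Step 4: part 3.** After $o_1=0$, the logger is uniform and the target plays $1$ with probability $1/2+\gamma$. Under $P$, $R=a_1$, so $\Delta=\gamma$.

Take $w(0,1)=0$ and $w(0,0)=2$. The payoff is $2R$ if $a_1=1$ and $2-2R$ otherwise, so $Y=2$ on $\operatorname{supp}P$. With (3), $K^\star=\log2$.

At the root, $f_T=1-c_T=1/2$. Leaking there with probability $2\gamma/(1+2\gamma)$ gives a null leaky law. Therefore $K_T\le\log(1+2\gamma)\le2\gamma$. ∎

### C.2 Proof of Theorem 6.2

**Step 1: an experiment.** Let $U$ be the set of satisfying assignments of a formula on $k$ variables. Add dummy variables if $k$ is not large enough. Circuits for $\theta^U$ can be built in polynomial time, by evaluating the formula on each block of $k$ observations.

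Give these circuits to the certifier and feed it episodes from $P$. Stop at the first time $\sigma$ at which it certifies, a triggered episode appears, or $n=\lceil\lceil L\rceil^2/\kappa\rceil$ episodes have been used. Let $E$ be the event that it certifies with no triggered episode, and put $Z=L\mathbf 1_E-\kappa\sigma$.

**Step 2: unsatisfiable formulas.** Here $\theta^U=\theta$, so the assumed bound on $\mathbb E_P\tau$ applies. By Markov's inequality,
$$\mathbb EZ\ge L\big(1-\mathbb E_P\tau/n\big)-(L-2)\ge1 .$$

**Step 3: satisfiable formulas.** Take $q$ as in Appendix A.3. Lemma 4.3 and soundness for $\theta^U$ give $\Pr_q(E)\le\Pr_{q^U}(E)\le\delta$. By (5), applied to this experiment, $\kappa\,\mathbb E_P\sigma\ge\Pr_P(E)L-\log2$. Thus $\mathbb EZ\le\log2$.

The variable $Z$ is bounded by a constant that depends only on $\delta$. A constant number of polynomial-time runs therefore decides satisfiability with error at most $1/3$. ∎

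## Appendix D. Proofs for Section 7 (structural assumptions)

### D.1 Proof of Theorem 7.1

**Step 1: part 1.** Clearly $V(\pi_G)=1$ and $V(\mu)=1/2$. Suppose, more generally, that the law of $G(x)$ is within total variation $\epsilon$ of uniform. For a law $q$ satisfying $F$, put $r_a=\mathbb E_q[R\mid a]$. Then $V(\pi_G)\ge r_1-\epsilon$ and $V(\mu)=(r_0+r_1)/2$. If $q$ is null, it follows that
$$q(R=a)=\tfrac12(1+r_1-r_0)\le\tfrac12+\epsilon .$$
Since $P(R=a)=1$, data processing gives
$$K^\star_F\ge-\log(\tfrac12+\epsilon).\tag{6}$$
For a permutation $\epsilon=0$, and rewards that are fair coins attain the bound.

Without $F$, pay a Bernoulli$(1/3)$ reward when $y=G(x)$ and $a=1$, and pay $a$ otherwise. This environment is null, so $K^\star\le(\log3)/(2N)$.

**Step 2: two experiments for part 2.** Let $M=\lceil2Q^2/L\rceil$. Then $2Q\le M\le3Q^2/L\le N/2$. For a target $\pi_G$, a probe reveals at most $G(x)$, and other queries reveal nothing. So we may assume that the certifier asks for $G$ at no more than $Q$ distinct points.

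Let $z_1,\dots,z_N$ be a uniformly random ordering of $\{0,1\}^d$, and let $S=\{z_1,\dots,z_M\}$.

- In experiment 1, the $i$th probe returns $z_i$ and episodes come from $P$. This simulates a uniformly random permutation.
- In experiment 0, $G$ has independent uniform values in $S$. The environment pays Bernoulli$(1/4)$ if $y\in S$ and $a=1$, and pays $a$ otherwise.

The second environment satisfies $F$, and $V(\pi_G)=1/4\le1/2-3M/(8N)=V(\mu)$. So the certifier certifies in experiment 0 with probability at most $\delta$.

Given $S$, the distinct probe values in experiment 0 appear in uniformly random order. We may therefore generate them as follows. After $i$ distinct values have appeared, return $z_{i+1}$ with probability $1-i/M$. Otherwise return a uniformly chosen old value.

**Step 3: the likelihood ratio.** Condition on the ordering and on the certifier's coins. Take a finite run of experiment 1, and let $D$ count its episodes with $y\in S$ and $a=1$. Its probability in experiment 0, divided by its probability in experiment 1, is at least
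$$4^{-D}\prod_{0\le i\le Q-1}\Big(1-\frac iM\Big)\ge4^{-D}e^{-Q^2/M}\ge4^{-D}e^{-L/2}.$$
Here we used $1-s\ge e^{-2s}$ on $[0,1/2]$.

We may assume $\mathbb E_1\tau<\infty$. Summing over certifying runs and applying Jensen's inequality gives $e^{-L}\ge e^{-L/2}\,4^{-\mathbb E_1D}$. By Wald's identity, $\mathbb E_1D=M\,\mathbb E_1\tau/(2N)$. Therefore
$$\mathbb E_1\tau\ge\frac{NL}{2M\log2}\ge\frac{NL^2}{5Q^2}.$$

**Step 4: the certifier for part 3.** Let the target be arbitrary. Call $x$ *regular* if the target chooses it with probability $1/N$, and then deterministically plays some $y=G(x)$ followed by $a=1$. At most $T$ queries check this and read $G(x)$.

Put $b=\lceil512NL'/Q^2\rceil$. The range of $Q$ gives $512\le b\le513NL'/Q^2$ and $bQ\le N$. The certifier certifies if both of these tests pass.

- *Collision test.* In a uniformly random set of $Q$ hidden sequences, all are regular and their values $G(x)$ are distinct.
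- *Episode test.* Each of $n=\lceil9bL\rceil$ episodes has $R=a$.

For a permutation both tests always pass, and $n\le5000NLL'/Q^2$. It remains to prove soundness. Call $x$ *good* if it is regular and $G(x)$ has fewer than $b$ regular preimages.

**Step 5: at least $3N/4$ sequences are good.** Let $e(y,a)$ be the probability that $R\ne a$ given $(y,a)$, and let $\bar e$ be its uniform average. Then
$$V(\pi)\ge\frac1N\sum_{x\text{ good}}\big(1-e(G(x),1)\big)\ge\frac34-2b\bar e,\qquad V(\mu)\le\frac12+\bar e .$$
In a null environment, $\bar e\ge1/(8b+4)\ge1/(9b)$. The episode test then passes with probability $(1-\bar e)^n\le\delta$.

**Step 6: more than $N/4$ sequences are not good.** Consider instead a set that includes each $x$ independently with probability $p=Q/(2N)$. It has size at most $Q$ with probability at least $1/2$, and subsets of a passing set also pass. So the collision test passes with at most twice the probability that this set passes.

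If at least $N/8$ sequences are irregular, this set passes with probability at most $(1-p)^{N/8}\le e^{-Q/16}\le\delta/2$.

Otherwise, at least $N/8$ regular sequences lie in fibres of $G$ of size at least $b$. These fibres contain at least $N/(16b)$ disjoint blocks of size $b$ on which $G$ is constant. Since $bp\le1/2$, a given block contains two sampled points with probability at least
$$\binom b2p^2(1-p)^{b-2}\ge\frac{b^2p^2}{8}.$$
The blocks are independent, so the set passes with probability at most
$$\exp\Big(-\frac{Nbp^2}{128}\Big)=\exp\Big(-\frac{bQ^2}{512N}\Big)\le\frac\delta2 .$$
In both cases the collision test passes with probability at most $\delta$. ∎

### D.2 Proof of Proposition 7.2

We use two results of Goldreich et al. (1999) about the non-interactive class $\mathsf{NISZK}$.

- If $\mathsf{NISZK}=\mathsf{BPP}$, then $\mathsf{SZK}=\mathsf{BPP}$.
- Every promise problem in $\mathsf{NISZK}$ has a polynomial-time map from inputs of length $n$ to circuits $G$ with the following property. For yes-inputs, $G$ of a uniform string is within total variation $2^{-\Omega(n)}$ of uniform. For no-inputs, the image of $G$ is at most a $2^{-\Omega(n)}$ fraction of the output space.

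The second statement combines their completeness theorem for Entropy Approximation with their reduction from that problem to distance from uniform.

Suppose the certifier exists, and let $r=\mathrm{poly}(n)$ be its bound on $\mathbb E_P\tau$ at the input size of $\pi_G$. Run it on $\pi_G$ with $4r$ episodes from $P$.

For large yes-inputs, (6) gives $K^\star_F\ge1/2$. By Markov's inequality, it certifies with probability at least $3/4$.

For no-inputs, the environment $R=a\,\mathbf 1\{y\notin\operatorname{image}G\}$ satisfies $F$ and is null. Its logged law is within total variation $2^{-\Omega(n)}$ of $P$. So the certifier certifies with probability at most $1/4+4r\,2^{-\Omega(n)}$.

Hence $\mathsf{NISZK}=\mathsf{BPP}$, and so $\mathsf{SZK}=\mathsf{BPP}$. ∎
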